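# The Exact Learning Curve of Overparameterized Linear Meta-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner uses earlier tasks to build a representation in which a new task can be learned from few samples. For linear regression tasks, the best representation is understood when the task covariance is known or accurately estimated. We solve the Gaussian problem when the earlier tasks determine this covariance only partly. For an arbitrary bounded spectrum, and for earlier tasks ranging in length from one sample to a multiple of the dimension, we compute the limit of the minimax few-shot risk over all learners. A polynomial-time algorithm attains it without knowing the spectrum. We also find the optimal risk at every representation width. It decreases strictly up to full width, even if the tasks lie in a proper subspace. The formula quantifies the benefit of alignment between features and tasks, and determines when a representation can be learned from far fewer samples than it has entries. For short tasks we prove more: under an arbitrary prior on the task covariance, and away from phase transitions, meta-learning is equivalent to denoising one matrix in Gaussian noise.

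## 1 Introduction

Few-shot learning depends on what was learned beforehand. In the usual scheme, a first phase extracts a feature map from many related tasks, and a second phase fits a linear head to a new task. A designer would like to know how accurate the second phase can be, given the data available in the first.

Sun, Narang, Gulluk, Oymak and Fazel [26] studied this scheme for linear regression with general feature and task covariances. They showed that a wide representation with well-chosen weights can outperform projection onto a subspace. Their optimal weights assume known covariances. Estimation enters through a perturbation bound, which is informative when the estimate is already accurate.

The amount of data matters most when no accurate estimate exists. There the estimation error changes the few-shot risk by a constant amount, and a perturbation bound identifies neither the best risk nor the best representation. We identify both.

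### 1.1 Our contributions

The learner sees $T$ tasks in dimension $d$, with $n_1$ samples each and $N=Tn_1$ samples in total. It then meets a new task with $n_2$ samples. We ask the two questions of [26] in exact form.

> **Q1:** What is the smallest few-shot risk achievable from these data, and which representation, of which width $R$, achieves it?
>
> **Q2:** At what sample size is this representation learned, and when is that size much smaller than $Rd$?

**The exact risk.** With $n_2/d\to\alpha_2$ and noise variance $\sigma^2$, the minimax risk over all learners converges to $\alpha_2\xi$, where
$$\alpha_2\xi=\sigma^2+\int\frac{s\xi}{s+\xi}\,d\nu_*(s).$$
The law $\nu_*$ is an explicit shrinkage of the task spectrum that depends on $T$ and $n_1$ (Theorem 4). Algorithm 1 attains this risk in polynomial time.

**Optimal representation.** Ridge regression on one learned linear representation matches every learner, including those that retrain on all the data. We give the optimal risk at each width and show that full width is strictly best (Theorem 1, Corollary 1).

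**The value of alignment.** Suppose the feature and task covariances commute, and the eigenspaces of the former have dimension of order $m$. The representation is then learned exactly at the scale $N\asymp md^2/n_1$. Without alignment, $m=d$ (Corollary 2).

**Arbitrary priors.** When $n_1=o(d)$, the earlier tasks are worth exactly one observation of the task covariance in Gaussian noise of a specified variance. This needs no rotational symmetry, so it also covers partial alignment (Theorem 2).

### 1.2 Related work

**Representation learning.** For tasks in a common subspace, sample complexity bounds were proved in [27, 10] and sharpened in [21, 6]. They are rates up to constant factors, and they assume exactly low rank.

**Weighted ridge regression.** Optimal weights for a known covariance are studied in [28, 26]. Konobeev et al. [15] prove lower bounds for Gaussian tasks with known covariance and unknown mean. Closest to our problem, Jin et al. [14] obtain the limiting few-shot risk for a consistent covariance estimate. Without further structure, their consistency result requires $T\gg d^2$. Njaradi et al. [22] study representation size for a particular pretraining and probing pipeline.

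**Matrix inference.** Our shrinkage functions are those of Ledoit and Péché [16] and Bun et al. [5]. Formula (C.3) is a form of the rectangular denoising error studied in [24]. Message passing with such denoisers was proposed for matrix sensing in [19, 12], and Xu et al. [29] proved the predicted Bayes errors. Their hypothesis on the measurements fails here, because each sample involves only one task. These works also estimate the observed matrix, whereas our target is a new task.

**Methods.** We adapt approximate message passing [9] and its analysis by Gaussian conditioning [4, 1, 2]. Proving optimality by integrating an algorithm's error is the area argument of [20, 8]. Theorem 2 is related in spirit to channel universality for low-rank matrices [17].

## 2 Problem Setup

### 2.1 Data generation

Features and tasks are centered Gaussian vectors. The feature covariance $\Sigma_F$ is known and invertible, and the task covariance $\Sigma_T$ is unknown. As observed in [26], whitening leaves only the *canonical covariance*. We scale it as $\Sigma=d\,\Sigma_F^{1/2}\Sigma_T\Sigma_F^{1/2}$.

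**Definition 1 (Tasks and risk).** A task is a vector $\beta\sim N(0,\Sigma)$. Its samples are independent pairs
$$x\sim N(0,I_d/d),\qquad y=x^\top\beta+\varepsilon,\qquad\varepsilon\sim N(0,\sigma^2).$$
Phase 1 provides $D=(X_t,y_t)_{t\le T}$ from independent tasks $B=[\beta_1,\dots,\beta_T]$, with $X_t\in\mathbb R^{n_1\times d}$. Phase 2 provides $n_2$ samples $(X,y)$ from a new task $\beta$. A *learner* is any function $\hat\beta(D,X,y)$. Its risk is $\sigma^2+\mathbb E\|\hat\beta-\beta\|^2/d$.

The constants $\sigma>0$ and $L$ are fixed and known, and $0\preceq\Sigma\preceq LI$. The normalized trace $\operatorname{tr}\Sigma/d$ is deterministic and tends to $\rho>0$. We write $\omega=\sigma^2+\operatorname{tr}\Sigma/d$ for the label variance. For a symmetric $d\times d$ matrix $A$, $\operatorname{spec}A$ is its empirical spectral law and $|A|^2=\|A\|_F^2/d$. Limits are taken as $d\to\infty$.

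**Assumption 1 (Alignment).** $\Sigma$ is block diagonal with respect to a known partition. The largest block has size $m\to\infty$, and all blocks have size of order $m$.

A single block imposes no restriction. If $\Sigma_F$ and $\Sigma_T$ commute, as in [26, Assumption 2], the blocks may be taken to be the eigenspaces of $\Sigma_F$. The number of blocks may grow.

**Assumption 2 (Scaling).** We have $n_2/d\to\alpha_2\in(0,\infty)$ and $R/d\to\kappa\in(0,1]$. One of the following holds, with limits in $(0,\infty)$.

| Regime | Samples per task | Number of tasks |
|---|---|---|
| Short tasks | $1\le n_1=o(d)$ | $Tn_1(n_1+1)/(\omega^2md^2)\to a$ |
| Long tasks | $n_1/d\to\alpha_1$ | $T/m\to\gamma$ |

The next assumption is needed only for the explicit formulas.

**Assumption 3 (Spectra).** There are finitely many types of blocks. Blocks of type $j$ share a size $m_j$ and a spectrum. We have $m_j/m\to p_j$, the spectrum converges to a law $\mu_j$, and these blocks cover a fraction of the coordinates tending to $q_j>0$. For long tasks, $p_j\ne\gamma$.

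Let $\mathcal C$ be the set of all block-diagonal matrices with these spectra. The *uniform prior* on $\mathcal C$ rotates the blocks by independent Haar matrices.

### 2.2 Learners in Phase 2

**Definition 2 (Width).** A *linear learner of width $R$* chooses $\Lambda(D)\in\mathbb R^{d\times R}$ and returns $\hat\beta=\Lambda H(D,X\Lambda)\,y$, where $H$ is any matrix-valued function.

This includes ridge regression and the minimum-norm interpolator of [26] on the features $\Lambda^\top x$.

**Definition 3 (Eigen-weighted ridge).** For $0\preceq W\preceq LI$, let $W_R$ keep the top $R$ eigenvalues of $W$, with ties broken uniformly at random. Following [26], put $\sigma_R^2=\sigma^2+\operatorname{tr}(W-W_R)/d$. The learner $\mathrm{Ridge}(W,R)$ returns
$$\hat\beta=W_RX^\top(XW_RX^\top+\sigma_R^2I)^{-1}y.$$
Its representation is any $\Lambda$ with $\Lambda\Lambda^\top=W_R$.

## 3 Posterior Covariance and Optimal Representation

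We first ask which summary of Phase 1 is needed in Phase 2. For a law $\nu$ on $[0,L]$, let $\nu^\kappa$ be its uppermost part of mass $\kappa$. Define $\mathcal R_\kappa(\nu)=\alpha_2\xi$, where $\xi>0$ solves
$$\alpha_2\xi=\sigma^2+\int s\,d\nu-\int\frac{s^2}{s+\xi}\,d\nu^\kappa.\tag{3.1}$$
The right side divided by $\xi$ decreases strictly from $\infty$ to $0$. Hence $\xi$ is unique and continuous in $(\nu,\kappa)$.

Give $\Sigma$ a prior and write $\bar\Sigma=\mathbb E[\Sigma\mid D]$. A *small hint* is a random variable $V$ that is independent of the earlier tasks given $\Sigma$ and has mutual information $I(\Sigma;V)=O(d)$. We call $D$ *stable* if
$$\mathbb E\big|\mathbb E[\Sigma\mid D,V]-\bar\Sigma\big|^2\to0\quad\text{for every small hint }V.$$

**Theorem 1 (Optimal representation).** For any sequence of priors:

(a) The smallest Bayes risk of a linear learner of width $R$ is $\mathbb E\mathcal R_\kappa(\operatorname{spec}\bar\Sigma)+o(1)$. For any $W=W(D)$, the Bayes risk of $\mathrm{Ridge}(W,R)$ is
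$$\mathbb E\mathcal R_\kappa(\operatorname{spec}W)+O(\mathbb E|W-\bar\Sigma|)+o(1).$$

(b) If $D$ is stable, the smallest Bayes risk over all learners is $\mathbb E\mathcal R_1(\operatorname{spec}\bar\Sigma)+o(1)$.

The proof is in Appendix A. Given $D$, the new task follows a mixture of Gaussians, so the Bayes learner is nonlinear. Part (b) says that this nonlinearity gains nothing in the limit.

## 4 Representation Learning

It remains to prove stability and to compute $\bar\Sigma$.

### 4.1 Short tasks under any prior

Let $\Pi$ set to zero all entries outside the blocks. We use the moment estimator
$$\hat M=\frac{d^2}{Tn_1(n_1+1)}\sum_{t\le T}\Pi\big[X_t^\top(y_ty_t^\top-\omega I)X_t\big].\tag{4.1}$$
Unlike the split estimator in [26], it uses all pairs of samples within a task.

Let $G$ be symmetric and block diagonal, with independent $N(0,1/m)$ entries above the diagonal and $N(0,2/m)$ entries on it. Put $Y_t=\Sigma+G/\sqrt t$. For an observation $O$, write $\operatorname{mmse}(O)=\mathbb E|\Sigma-\mathbb E[\Sigma\mid O]|^2$. Call $a$ *regular* if the denoising error has no jump there:
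$$\lim_{\eta\to0}\limsup_{d\to\infty}\,[\operatorname{mmse}(Y_{a-\eta})-\operatorname{mmse}(Y_{a+\eta})]=0.$$
By monotonicity, every sequence of priors has a subsequence along which all but countably many $a$ are regular.

**Theorem 2 (Short tasks are equivalent to denoising).** Suppose Assumptions 1 and 2 hold with short tasks. For any sequence of priors and any regular $a$, the data $D$ are stable. They can be coupled with $Y_a$ so that
$$\mathbb E|\hat M-Y_a|^2\to0,\qquad \mathbb E\big|\bar\Sigma-\mathbb E[\Sigma\mid Y_a]\big|^2\to0.$$
Consequently, the smallest Bayes risk over all learners is
$$\mathbb E\,\mathcal R_1\big(\operatorname{spec}\mathbb E[\Sigma\mid Y_a]\big)+o(1).$$

The proof is in Appendix B.

### 4.2 Explicit solution for short and long tasks

We need two standard models for a single block with limiting spectrum $\mu$. In each, $v$ is the solution of the stated equation in the upper half-plane, extended to the real axis by continuity.

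**Additive model $(\mu,\theta)$.** We observe $Y$, the sum of $\Sigma$ and a GOE matrix whose semicircle law has variance $\theta$. The limiting spectrum $F$ of $Y$ has density $f=\operatorname{Im}v/\pi$, where
$$v(z)=\int\frac{d\mu(s)}{s-z-\theta v(z)}.$$
Set $\delta(\lambda)=\lambda+2\theta\operatorname{Re}v(\lambda)$.

**Sample model $(\mu,c,\tau)$.** We observe $Z$, the sum of $B$ and independent $N(0,\tau)$ entries. The ratio of rows to columns tends to $c\ne1$. The limiting spectrum $F$ of $S=ZZ^\top/T$ has an atom $(1-1/c)_+$ at zero and density $f=\operatorname{Im}v/(\pi c)$ on $(0,\infty)$, where
$$z=-\frac1v+c\int\frac{s+\tau}{1+(s+\tau)v}\,d\mu(s).$$
For $\lambda>0$ set
$$\delta(\lambda)=\frac1{\lambda|v(\lambda)|^2}-\tau,\qquad h(\lambda)=-2\operatorname{Re}v(\lambda)-\frac{1-c}\lambda.$$
If $c>1$, set $\delta(0)=1/((c-1)v(0))-\tau$. Other values at zero play no role.

We clip $\delta$ to $[0,L]$ and $h$ to $[0,1/\tau]$, which changes neither on a set of positive $F$-measure. In both models, $\nu(\cdot)$ denotes the law of $\delta(\lambda)$ for $\lambda\sim F$. Put
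$$\nu_\tau=\sum_jq_j\,\nu(\mu_j,p_j/\gamma,\tau),\qquad \mathcal M(\tau)=\int\frac{s\tau}{s+\tau}\,d\nu_\tau(s).$$

**Definition 4 (Learnable spectrum).** For short tasks, $\nu_*=\sum_jq_j\,\nu(\mu_j,p_j/a)$. For long tasks, $\nu_*=\nu_{\tau_*}$, where
$$\alpha_1\tau_*=\sigma^2+\mathcal M(\tau_*).\tag{4.2}$$

Lemma 6 shows that (4.2) has exactly one solution for every choice of spectra.

In the algorithm, to *fit* a block means to estimate $\mu$ from the observed eigenvalues by the convex program in Appendix C, and then to compute $\delta$ and $h$ from the estimate. Blocks are indexed by $b$.

> **Algorithm 1: Learning the optimal representation**
>
> *Short tasks.* Compute (4.1), with $\omega$ replaced by the mean squared label $\hat\omega$. Fit each block in the additive model with $\theta=m_b\hat\omega^2d^2/(Tn_1(n_1+1))$. Set $\hat\Sigma_b=\delta(\hat M_b)$.
>
> *Long tasks.* Put $\alpha=n_1/d$, $\hat B^0=0$ and $\vartheta_0=0$. For $k=0,\dots,k_{\max}$:
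>
> 1. For each task, set $r_t^k=y_t-X_t\hat\beta_t^k+\vartheta_kr_t^{k-1}$ and $z_t^k=\hat\beta_t^k+\alpha^{-1}X_t^\top r_t^k$.
> 2. Set $\hat\tau_k=\sum_t\|r_t^k\|^2/(\alpha N)$. Fit each block of rows $Z_b^k$ in the sample model, with $c=m_b/T$ and $\tau=\hat\tau_k$.
> 3. With $S_b=Z_b^kZ_b^{k\top}/T$, set $\hat B_b^{k+1}=(I-\hat\tau_kh(S_b))Z_b^k$ and $\hat\Sigma_b=\delta(S_b)$.
> 4. Set $\vartheta_{k+1}=\operatorname{tr}[\hat\Sigma(\hat\Sigma+\hat\tau_kI)^{-1}]/n_1$.
>
> *Output.* $\mathrm{Ridge}(\hat\Sigma,R)$.

The scalar computations need only accuracy $o(1)$, so the running time is polynomial.

**Theorem 3 (The posterior covariance).** Under Assumptions 1–3 and the uniform prior, $D$ is stable and $\operatorname{spec}\bar\Sigma\to\nu_*$ in probability. Moreover $\mathbb E|\hat\Sigma-\bar\Sigma|^2\to0$, where for long tasks $k_{\max}\to\infty$ after $d\to\infty$.

The proof is in Appendix D.

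## 5 Overall Meta-Learning Risk

**Theorem 4 (Exact minimax risk).** Under Assumptions 1–3,
$$\inf_{\text{all learners}}\ \sup_{\Sigma\in\mathcal C}\ \mathrm{risk}\ \longrightarrow\ \mathcal R_1(\nu_*),$$
$$\inf_{\text{linear, width }R}\ \sup_{\Sigma\in\mathcal C}\ \mathrm{risk}\ \longrightarrow\ \mathcal R_\kappa(\nu_*).$$
For each $\eta>0$ there is a $k_{\max}$, independent of $d$, such that Algorithm 1 has risk at most $\mathcal R_\kappa(\nu_*)+\eta$ on all of $\mathcal C$ for large $d$.

*Proof.* The minimax risk is at least the Bayes risk under the uniform prior, which Theorems 1 and 3 evaluate. Algorithm 1 commutes with rotations of the blocks. Its risk is therefore constant on $\mathcal C$ and equals its Bayes risk, which the same theorems evaluate. ∎

The lower bounds allow the learner to know the spectra, while the algorithm does not use them.

**Example 1.** Take short tasks and one block whose spectrum is a semicircle law with mean $\rho$ and variance $u$. Then $\delta$ is affine on the support of $F$, and $\nu_*$ is the semicircle law with mean $\rho$ and variance $u\cdot au/(1+au)$. The best meta-learner performs like an oracle facing tasks with this narrower spectrum.

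**Corollary 1 (Full width is optimal).** If no $\mu_j$ is the point mass at zero, then $\mathcal R_\kappa(\nu_*)$ is strictly decreasing in $\kappa\in(0,1]$.

This holds even when $\Sigma$ has rank $d/100$. The data do not rule out any direction, so each direction deserves a positive weight. The optimal intermediate width reported in [26, Section 5] thus belongs to that paper's estimator and head. It disappears when both are chosen optimally.

For Q2, let $\mu=\sum_jq_j\mu_j$. Let $\mu_{\rm flat}$ be obtained by replacing each $\mu_j$ by the point mass at its mean.

**Corollary 2 (Sample size).** Suppose $n_1=O(d)$ and $n_2/d\to\alpha_2$, with blocks and spectra as above. The minimax risk over all learners tends to

- the known-covariance risk $\mathcal R_1(\mu)$, if $Nn_1/(md^2)\to\infty$;
- the risk $\mathcal R_1(\mu_{\rm flat})$ of knowing only the block traces, if $Nn_1/(md^2)\to0$.

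By strict concavity of $s\mapsto s\xi/(s+\xi)$, these limits differ unless every $\mu_j$ is a point mass. Outside that case, the known-covariance risk can be reached with $N\ll d^2$ samples exactly when $m\ll n_1$. Both corollaries are proved in Appendix E.

## 6 Conclusion

Finite meta-training data replace the task spectrum by the learnable spectrum $\nu_*$. This law determines the minimax risk, the optimal weights and the cost of limiting the width. Our results assume Gaussian data, a known feature covariance and a bounded canonical spectrum. For long tasks they exclude square blocks ($p_j=\gamma$), and we do not have an analogue of Theorem 2 for arbitrary priors.

## Appendix A. Analysis of the optimal representation

**Lemma 1.** For deterministic $W$ and $\Sigma$ between $0$ and $LI$, the risk of $\mathrm{Ridge}(W,d)$ is
$$\mathcal R_1(\operatorname{spec}W)+d^{-1}\operatorname{tr}[(\Sigma-W)\varphi_W(W)]+o(1).$$
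The functions $\varphi_W$ are uniformly bounded and uniformly Lipschitz. The error is uniform in $W$, in $\Sigma$, and in $\sigma$ over compact subsets of $(0,\infty)$.

*Proof.* Take $W=\operatorname{diag}(w_i)$. Put $K=XWX^\top+\sigma^2I$ and $Q=I-WX^\top K^{-1}X$. The risk is
$$\sigma^2+d^{-1}\mathbb E\operatorname{tr}(QW)+d^{-1}\operatorname{tr}[(\Sigma-W)\,\mathbb EQ^\top Q].$$
The matrix $\mathbb EQ^\top Q$ is diagonal by sign symmetry.

Let $x_i$ be column $i$ of $X$, and let the subscript $(i)$ mean that this column is set to zero. The Sherman–Morrison formula gives
$$Q_{ii}=(1+w_ix_i^\top K_{(i)}^{-1}x_i)^{-1},\qquad (Q^\top Q)_{ii}=Q_{ii}^2\big(1+\|WX_{(i)}^\top K_{(i)}^{-1}x_i\|^2\big).$$
The two quadratic forms in $x_i$ concentrate. Up to $o(1)$ in $L^1$, uniformly in $i$, they equal the bounded quantities
$$u=\operatorname{tr}K^{-1}/d,\qquad u'=\|WX^\top K^{-1}\|_F^2/d.$$
So we may take $\varphi_W(s)=\mathbb E[(1+u')/(1+us)^2]$.

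Finally, $\operatorname{tr}(I-Q)=n_2-\sigma^2\operatorname{tr}K^{-1}$ gives
$$\sigma^2u+d^{-1}\sum_i\frac{uw_i}{1+uw_i}=\alpha_2+o(1).$$
Thus $u=1/\xi+o(1)$, with $\xi$ as in (3.1) for $\kappa=1$. This identifies the first two terms of the risk. ∎

**Proof of Theorem 1(a).** Given $D$, the risk of a linear learner is affine in $\Sigma$. We may therefore take the task covariance to be $\bar\Sigma$.

Let $U$ be an orthonormal basis of an $R$-dimensional space containing the range of $\Lambda$. Write $y=XUU^\top\beta+\varepsilon'$. Given $XU$, the vector $\varepsilon'$ is uncorrelated with $U^\top\beta$ and has covariance $\sigma_U^2I$, where
$$\sigma_U^2=\sigma^2+(\operatorname{tr}\bar\Sigma-\operatorname{tr}U^\top\bar\Sigma U)/d.$$
The best linear head is thus the Gaussian posterior mean with prior covariance $U^\top\bar\Sigma U$ and noise variance $\sigma_U^2$. By Lemma 1 its risk is $\alpha_2\xi+o(1)$, where
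$$\alpha_2\xi=\sigma^2+\frac{\operatorname{tr}\bar\Sigma}d-\frac1d\sum_{i\le R}\frac{s_i^2}{s_i+\xi}$$
and the $s_i$ are the eigenvalues of $U^\top\bar\Sigma U$. By Cauchy interlacing, $\xi$ is smallest for the top eigenspace. This proves the first claim.

The same calculation shows that $\mathrm{Ridge}(W,R)$ has risk $\mathcal R_\kappa(\operatorname{spec}W)+o(1)$ under covariance $W$. Its matrix $A$, defined by $\hat\beta=Ay$, has norm at most $\sqrt L/\sigma$. Replacing the covariance $W$ by $\bar\Sigma$ therefore changes the risk by $O(|W-\bar\Sigma|)$. ∎

**Proof of Theorem 1(b).** Only the lower bound remains. Fix $\eta>0$. Give the learner the extra observation $u=s\beta+\sqrt s\,g$, with $g$ standard Gaussian and $0<s\le\eta$. Then $V=(X,y,u)$ is a small hint, since $I(\Sigma;V)\le I(\beta;V)=O(d)$.

Let $\Gamma=\operatorname{Cov}(\beta\mid D,V)$. The identity $\frac{d}{ds}\mathbb E\operatorname{tr}\Gamma=-\mathbb E\|\Gamma\|_F^2$ (see [23]) lets us choose $s$ so that
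$$\mathbb E\|\Gamma\|_F^2\le Ld/\eta.$$

The likelihood of $\beta$ is proportional to $\exp(\beta^\top\zeta-\beta^\top P\beta/2)$, where $\zeta=X^\top y/\sigma^2+u$ and $P=X^\top X/\sigma^2+sI$. Hence the posterior mean $\hat\beta(\zeta)$ has Jacobian $\Gamma$. Given $(\Sigma,D,X)$, the pair $(\zeta,\beta)$ is centered Gaussian with cross-covariance $P\Sigma$.

Write $\mathbb E'$ for expectation given $(D,X)$. Gaussian integration by parts yields
$$\bar\Sigma-\mathbb E'\Gamma=\mathbb E'[\hat\beta\beta^\top]=\mathbb E'[\Gamma P\Sigma].$$
With $\Delta=\mathbb E[\Sigma\mid D,V]-\bar\Sigma$, this becomes
$$(\mathbb E'\Gamma)(I+P\bar\Sigma)=\bar\Sigma-\mathbb E'[\Gamma P\Delta].$$

We have $\|(I+P\bar\Sigma)^{-1}\|\le1+L\|P\|$, and $\|P\|$ has bounded moments. Also $|\Delta|\le L$, and $\mathbb E|\Delta|^2\to0$ by stability. Multiply by the inverse, take traces and apply Cauchy–Schwarz:
$$\mathbb E\operatorname{tr}\Gamma=\mathbb E\operatorname{tr}[\bar\Sigma(I+P\bar\Sigma)^{-1}]+o(d).$$
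The trace on the right is the error of the Gaussian posterior mean with prior covariance $\bar\Sigma$. Setting $s=0$ changes it by at most $\eta L^2d$. Apply Lemma 1 and let $\eta\to0$. ∎

## Appendix B. Analysis of short tasks

Here $n=n_1=o(d)$. For one task, put $K=X\Sigma X^\top+\sigma^2I$. Bernstein's inequality on a net gives
$$\|K-\omega I\|=O(\sqrt{n/d})\quad\text{in every }L^p,\tag{B.1}$$
uniformly in $\Sigma$. We also use that all $L^p$ norms of a Gaussian polynomial of bounded degree are comparable. Let $D_t$ denote the first $\lfloor tT/a\rfloor$ tasks, so that $D_a=D$.

**Lemma 2.** Let $\hat M$ be the moment estimator computed from $D_t$, for fixed $t>0$. There is a copy of $G$, independent of $\Sigma$ and of the other tasks, with
$$\mathbb E|\hat M-\Sigma-G/\sqrt t|^2\to0.$$

*Proof.* Let $T'$ be the number of tasks, and put $c_0=d^2/(T'n(n+1))\asymp1/m$. The estimator is unbiased, because
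$$\mathbb E[X^\top X\Sigma X^\top X]=\frac{n(n+1)\Sigma+n(\operatorname{tr}\Sigma)I}{d^2}.$$

Write $y=K^{1/2}g$, where $g$ is standard Gaussian and independent of $(X,\Sigma)$. Then
$$yy^\top-\omega I=\omega(gg^\top-I)+E,$$
$$E=\big[K^{1/2}(gg^\top-I)K^{1/2}-\omega(gg^\top-I)\big]+(K-\omega I).$$
Let $x_i$ be the columns of $X$. Given $X$, the bracket contributes to $x_i^\top Ex_j$ a centered term of variance at most $2\|K^{1/2}x_ix_j^\top K^{1/2}-\omega x_ix_j^\top\|_F^2$. The remaining term is at most $\|K-\omega I\|\|x_i\|\|x_j\|$ in absolute value. By (B.1), $\mathbb E(x_i^\top Ex_j)^2=o(n^2/d^2)$.

Define, with the sum running over the $T'$ tasks,
$$\Xi=c_0\omega\sum\Pi[X^\top(gg^\top-I)X].$$
Each of the at most $md$ nonzero entries of $\hat M-\Sigma-\Xi$ is centered, with variance $c_0^2T'\,o(n^2/d^2)=o(1/m)$. Hence $\mathbb E|\hat M-\Sigma-\Xi|^2\to0$.

Now fix a block of $\Xi$. From each summand subtract its mean given $g$, which is $c_0\omega(\|g\|^2-n)I/d$. The total subtracted is a multiple of $I$ whose coefficient has variance $O(1/m)$. The resulting summands $H$ are independent and centered.

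Since $\mathbb E\|gg^\top-I\|_F^2=n(n+1)$, their sum has exactly the covariance of a GOE matrix with off-diagonal variance
$$\frac{\omega^2d^2}{T'n(n+1)}=\frac{1+o(1)}{tm}.$$
Also $\|H\|=O(n/d)$ in every $L^p$, because $\|X_b^\top g\|^2$, $\|X_b\|^2$ and $\|g\|^2/d$ are all $O(nm/d)$.

Replace the summands one at a time by Gaussian matrices with the same covariance, as in [7]. For a smooth function of the Stieltjes transform at a fixed nonreal point, the total third-order error is of order
$$m^{-1}\sum\mathbb E\big[\|H\|\,\|H\|_F^2\big]=O(n/d).$$
The corresponding error for the Gaussian summands is $O(T'^{-1/2})$. So the spectrum of the block converges in probability to the semicircle law. Expected second moments converge too, so the expected squared Wasserstein-2 distance tends to zero.

The law of $\Xi$ is invariant under independent rotations of the blocks. Its eigenbases can thus be taken to be independent Haar matrices, independent of its eigenvalues. Build $G$ from these eigenbases and fresh GOE eigenvalues, sorted in the same order. Then $\mathbb E|\Xi-G/\sqrt t|^2\to0$. ∎

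**Lemma 3.** Given any collection $O$ of tasks, one more task carries at most
$$(1+o(1))\frac{n(n+1)}{4\omega^2d}\operatorname{mmse}(O)$$
nats about $\Sigma$, uniformly in $O$.

*Proof.* Let $\Delta=\Sigma-\mathbb E[\Sigma\mid O]$, which has trace zero, and let $\bar K=K-X\Delta X^\top$. The information is at most $\mathbb E\,\mathrm{KL}(N(0,K)\,\|\,N(0,\bar K))$. Taylor expansion of $-\log\det$ bounds this divergence by $\|X\Delta X^\top\|_F^2/(4\lambda^2)$, where $\lambda$ is the smallest eigenvalue of $K$ and $\bar K$.

We always have $\lambda\ge\sigma^2$, and $\lambda-\omega\to0$ in probability by (B.1). The claim follows from comparability of moments and the identity
$$\mathbb E_X\|X\Delta X^\top\|_F^2=n(n+1)\|\Delta\|_F^2/d^2.\qquad∎$$

**Proof of Theorem 2.** Normalize information as $i(O)=4I(\Sigma;O)/(md)$. The I-MMSE identity [13] gives
$$i(Y_t)=\int_0^t\operatorname{mmse}(Y_s)\,ds,\qquad i(O,Y_t)\le i(O)+t\operatorname{mmse}(O),\tag{B.2}$$
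where in the inequality $Y_t$ has fresh noise.

Couple $Y_t$ to $D_t$ by Lemma 2. For $t'<t$, obtain $Y_{t'}$ by adding independent noise to $Y_t$. Subtract $\hat M$ and use the capacity bound for a Gaussian channel:
$$i(D_t,Y_{t'})-i(D_t)\le\frac{\mathbb E|Y_t-\hat M|^2}{1/t'-1/t}\to0.\tag{B.3}$$

*Step 1: the tasks are at least as useful as the matrix.* We claim that for $t>2\eta$,
$$\operatorname{mmse}(D_t)\le\operatorname{mmse}(Y_{t-2\eta})+o(1).\tag{B.4}$$
Let $O=D_{t-\eta}$ and $A=\mathbb E[\Sigma\mid Y_{t-2\eta}]$, coupled as above. By (B.3), $I(\Sigma;A\mid O)=o(md)$.

We apply the Poisson representation of [18], conditionally on $O$. It provides independent copies $A_1,A_2,\dots$ of $A$, independent of $\Sigma$, and a random index $J$. The pair $(\Sigma,A_J)$ has the law of $(\Sigma,A)$, and $\mathbb E\log J\le I(\Sigma;A\mid O)+O(1)$. By Markov's inequality, there is $\ell=e^{o(md)}$ with
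$$\mathbb E\min_{l\le\ell}|A_l-\Sigma|^2\le\operatorname{mmse}(Y_{t-2\eta})+o(1).$$
This list can be generated from $O$ alone.

Compute the moment estimator $\hat M'$ from the remaining tasks of $D_t$, and select the $A_l$ nearest to it. Its loss exceeds the minimum over the list by at most
$$4\max_{l\le\ell}\big|\operatorname{tr}[A_l(\hat M'-\Sigma)]\big|/d.$$
By Lemma 2 we may replace $\hat M'-\Sigma$ by $G/\sqrt\eta$, with $G$ independent of the list. Each $\operatorname{tr}(A_lG)/d$ is Gaussian with variance at most $2L^2/(md)$, so the expected maximum is $o(1)$. This proves (B.4).

*Step 2: the tasks carry no more information.* Sum Lemma 3 over the tasks, use (B.4), and let $\eta\to0$:
$$i(D)\le\int_0^a\operatorname{mmse}(D_t)\,dt+o(1)\le i(Y_a)+o(1).$$

*Step 3: the posterior means agree.* Let $a'\uparrow a$ slowly enough that (B.3) still holds with $t=a$ and $t'=a'$. For a small hint $V$, put $O^*=(D,Y_{a'},V)$. Since $m\to\infty$, Step 2 gives $i(O^*)\le i(Y_a)+o(1)$.

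Add a fresh observation $Y_\eta$. Together with $Y_{a'}$ it is equivalent to $Y_{a'+\eta}$. So (B.2) gives
$$\eta\operatorname{mmse}(O^*)\ge i(Y_{a'+\eta})-i(Y_a)-o(1)\ge\eta\operatorname{mmse}(Y_{a+\eta})-o(1).$$
By regularity and (B.4), the observations $D$, $(D,V)$, $O^*$, $Y_{a'}$ and $Y_a$ all have the same mmse up to $o(1)$.

For nested observations, the difference of the mmse values is the mean squared distance between the posterior means. Hence all five posterior means agree asymptotically. This proves stability and the coupling statement. Theorem 1(b) gives the risk. ∎

## Appendix C. Analysis of the shrinkage rules

For a single block of size $m_b$, write $A\approx A'$ if $\|A-A'\|_F^2/m_b\to0$ in probability. For matrices with $T$ columns, divide by $m_bT$. For whole matrices, replace $m_b$ by $d$.

In the sample model, [16, Theorems 1.4 and 1.5] give, for bounded continuous $\varphi$,
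$$\frac{\operatorname{tr}[\Sigma\varphi(S)]}{m_b}\to\int\varphi\,\delta\,dF,\qquad\frac{\operatorname{tr}[(\Sigma+\tau I)^{-1}\varphi(S)]}{m_b}\to\int\varphi\,h\,dF.\tag{C.1}$$
The limits hold in probability, and in the second we take $\varphi(0)=0$. Since $c\ne1$ and $\tau>0$, comparison with a white Wishart matrix shows that $f$ has compact support in $(0,\infty)$.

The first limit also holds in the additive model, with $Y$ in place of $S$ [5]. Indeed, Gaussian integration by parts and concentration give
$$\operatorname{tr}[\Sigma(Y-z)^{-1}]/m_b\to1+zv+\theta v^2,$$
and the imaginary part of the right side on the real axis is $\delta\operatorname{Im}v$. These limits show that clipping is inactive $F$-almost everywhere.

The equations of both models take the form
$$z=w+z_0+\int\frac{d\chi(t)}{w-t}.\tag{C.2}$$
In the additive model, $w=z+\theta v$, $z_0=0$ and $\chi=\theta\mu$. In the sample model, let $H$ be the law of $s+\tau$. Then $w=-1/v$, $z_0=c\int t\,dH$ and $d\chi=ct^2dH$.

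Continuity in $z$ is classical [3, 25]. We need it jointly in the parameters.

**Lemma 4.** For $\operatorname{Im}z\ge0$, equation (C.2) has a unique solution with $\operatorname{Im}w\ge0$ and $\int|w-t|^{-2}d\chi\le1$. It is jointly continuous in $(z,z_0,\chi)$, for $\chi$ supported in a fixed compact set.

*Proof.* For $\operatorname{Im}z>0$, the standard solution satisfies the inequality, as one sees by taking imaginary parts. The inequality implies $|w+z_0-z|\le\chi(\mathbb R)^{1/2}$. So along a convergent sequence of parameters, the solutions have limit points. A limit point satisfies the inequality by Fatou's lemma, and (C.2) by uniform integrability.

It remains to prove uniqueness. Two distinct solutions would satisfy $\int(w-t)^{-1}(w'-t)^{-1}d\chi=1$. Equality in Cauchy–Schwarz then forces $w'=\bar w$, which is impossible for distinct points of the closed upper half-plane. ∎

In the sample model, $w=0$ only if $z=0$ and $c\le1$. It follows that $\delta$, $h$, $f$ and $\nu$ depend continuously on the parameters, and so does $\delta(0)$ when $c>1$.

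**Fitting a block.** We follow El Karoui [11]. At the points $z_l=\mathrm i+1/l$, for $l\le m_b$, compute the empirical Stieltjes transform of $Y$ or of $Z^\top Z/T$. Let $\hat w_l$ be the corresponding values of $w$. Among laws on the grid $\{0,L/m_b,\dots,L\}$, choose $\hat\mu$ to minimize the sum of the absolute residuals of (C.2) at $(z_l,\hat w_l)$, with weights $2^{-l}$. This is a convex program.

Suppose the observed spectrum converges to $F$ and the scalar parameters converge. Since $\operatorname{Im}\hat w_l\ge1$, the objective converges uniformly. By the identity theorem for analytic functions, its limit vanishes only at $\mu$. Hence $\hat\mu\to\mu$.

**Lemma 5.** Under the uniform prior:

(a) In the additive model, $\mathbb E[\Sigma\mid Y]\approx\delta(Y)$.

(b) In the sample model, $\mathbb E[B\mid Z]\approx(I-\tau h(S))Z$, and $h$ is nonincreasing on $\{f>0\}$.

(c) Replace the input by an $\approx$ equivalent one, the scalar parameters by consistent estimates, and $\mu$ by $\hat\mu$. Then $\delta(Y)$, $\delta(S)$ and $(I-\tau h(S))Z$ are unchanged up to $\approx$.

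These statements hold for one block and for the whole matrix.

*Proof.* (a) The posterior is the prior tilted by $\exp(C\operatorname{tr}\Sigma Y)$, for a constant $C>0$ depending on $d$. Its mean is therefore the gradient of a convex, conjugation-invariant function of $Y$. The partial derivatives of a symmetric convex function are ordered like its arguments. Thus $\mathbb E[\Sigma\mid Y]=\psi_d(Y)$ for a random nondecreasing function $\psi_d$ with values in $[0,L]$.

Conditioning (C.1) on $Y$ gives
$$\int\varphi\psi_d\,d(\operatorname{spec}Y)\to\int\varphi\delta\,dF.$$
Pass to a subsequence on which these limits, for a countable dense set of $\varphi$, and $\operatorname{spec}Y\to F$ hold almost surely. By Helly's theorem, $\psi_d$ has monotone limit points. Since $F$ has no atoms, each limit point equals $\delta$ $F$-almost everywhere. Hence $\int(\psi_d-\delta)^2\,d(\operatorname{spec}Y)\to0$.

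(b) We have
$$\mathbb E[B\mid Z]=\big(I-\tau\,\mathbb E[(\Sigma+\tau I)^{-1}\mid Z]\big)Z.$$
The tilt is now $\exp(-\frac T2\operatorname{tr}[(\Sigma+\tau I)^{-1}S])$. Repeat the argument on $(0,\infty)$ with nonincreasing functions and the second limit in (C.1). The kernel of $S$ does not contribute. The continuous function $h$ agrees almost everywhere on $\{f>0\}$ with a nonincreasing function, so it is nonincreasing there.

(c) The perturbation preserves the limiting spectrum, so $\hat\mu\to\mu$. By Lemma 4, the fitted functions converge locally uniformly, away from zero in the sample model.

Approximate the limiting eigenvalue or singular-value map by a Lipschitz one. Such maps are Lipschitz in Frobenius norm. Values beyond a large constant contribute $o(1)$, by the Hoffman–Wielandt inequality. Near zero, the map $x\mapsto x(1-\tau h(x^2))$ is bounded by $x$. For $\delta(S)$, at least $(m_b-T)_+$ eigenvalues are exactly zero, so only $o(m_b)$ others lie near zero.

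For the whole matrix, apply these results to a block chosen with probability proportional to its size. Its normalized squared error is at most a constant times one plus the normalized squared norms of the unperturbed input and of the perturbation. The former is uniformly integrable, and the latter has vanishing average. ∎

**Lemma 6.** Under the uniform prior, the per-entry mean squared error of $\mathbb E[B\mid Z]$ tends to $\mathcal M(\tau)$. The function $\mathcal M$ is continuous and strictly increasing, with $0<\mathcal M(\tau)<\min(\rho,\tau)$. The ratio $\mathcal M(\tau)/\tau$ is nonincreasing. In particular, (4.2) has a unique solution.

*Proof.* Consider one block. Estimating $B$ is equivalent to estimating the noise, so Lemma 5(b) gives the limiting error
$$\tau-\tau^2J,\qquad J=\int_0^\infty\lambda h^2f\,d\lambda.$$

*Two identities for $J$.* Write $v=\tilde v-(1-c)_+/z$, where $\tilde v(z)=c\int f(\lambda)(\lambda-z)^{-1}d\lambda$ is analytic near zero. The functions
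$$\Phi_1=zv\Big(v+\frac{1-c}z\Big)^2,\qquad\Phi_2=z\Big(v+\frac{1-c}{2z}\Big)^3$$
are $O(z^{-2})$ at infinity. Contour integration gives $\pi^{-1}\int_0^\infty\operatorname{Im}\Phi_l=\operatorname{Res}_0\Phi_l$. On $(0,\infty)$,
$$\operatorname{Im}\Phi_1=\lambda(h^2-|v|^2)\operatorname{Im}v,\qquad \operatorname{Im}\Phi_2=\lambda\big(\tfrac34h^2-(\operatorname{Im}v)^2\big)\operatorname{Im}v.$$
The residues are $(c-1)_+^2\tilde v(0)$ and $\frac34(1-c)^2\tilde v(0)$, respectively.

The first identity says that $J=\int(\delta+\tau)^{-1}dF$, including the atom at zero. So the error is $\int s\tau/(s+\tau)\,d\nu$, and averaging over blocks gives $\mathcal M(\tau)$. The second identity says that
$$J=\int_0^\infty\Big[(1-c)^2\frac f\lambda+\frac{4\pi^2c^2}3\lambda f^3\Big]d\lambda.\tag{C.3}$$

*Monotonicity of $\tau J$.* Equation (C.2) reads $z=\zeta(w,\tau)$, where
$$\zeta=(1-c)w+cw^2\int\frac{d\mu(s)}{w-\tau-s}.$$
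Where $\operatorname{Im}w>0$, the inequality in Lemma 4 implies that $\partial_w\zeta=1-\int(w-t)^{-2}d\chi$ is nonzero. So $v$ is smooth in $(\lambda,\tau)$ on $\{f>0\}$.

From $\partial_\tau\zeta+\partial_w\zeta=2\zeta/w-(1-c)$ we obtain $\partial_\tau v=\partial_z(zv^2+(1-c)v)$. Its imaginary part is
$$\partial_\tau f+\partial_\lambda(\lambda hf)=0.$$
With $\ell=\log\lambda$ and $\varrho=\lambda f$, this becomes $\partial_\tau\varrho+\partial_\ell(h\varrho)=0$. Formula (C.3) becomes
$$J=\int\Psi(\varrho)e^{-\ell}d\ell,\qquad\Psi(\varrho)=(1-c)^2\varrho+\tfrac43\pi^2c^2\varrho^3.$$

Approximate $\Psi$ by smooth, convex, nonnegative functions $\Psi_\eta$ that vanish near zero, and let $J_\eta$ be the corresponding integrals. Then $\Psi_\eta(\varrho)$ is smooth, with compact support in $\ell$ locally uniformly in $\tau$. By convexity and Lemma 5(b),
$$\partial_\tau\Psi_\eta(\varrho)+\partial_\ell\big(h\Psi_\eta(\varrho)\big)=-\big(\varrho\Psi_\eta'(\varrho)-\Psi_\eta(\varrho)\big)\,\partial_\ell h\ge0.$$
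Integrate against $e^{-\ell}$ and use $h\le1/\tau$. This gives $J_\eta'\ge-J_\eta/\tau$. In the limit, $\tau J$ is nondecreasing, so $\mathcal M(\tau)/\tau$ is nonincreasing.

*The remaining claims.* Continuity follows from Lemma 4. The bounds on $\mathcal M$ hold because $\nu_\tau$ has mean $\rho>0$. For $\tau'<\tau$, update the estimate linearly with an independent observation of precision $1/\tau'-1/\tau$. This shows
$$1/\mathcal M(\tau')\ge1/\mathcal M(\tau)+1/\tau'-1/\tau,$$
so $\mathcal M$ is strictly increasing. Finally, $(\sigma^2+\mathcal M(\tau))/\tau$ decreases strictly from $\infty$ to $0$. ∎

## Appendix D. Analysis of Algorithm 1

In Lemmas 7 and 8, tasks are long and the prior is uniform. Write $n=n_1$ and $\alpha=\alpha_1$. Define
$$M_0=\rho,\qquad\tau_k=(\sigma^2+M_k)/\alpha,\qquad M_{k+1}=\mathcal M(\tau_k).$$
By Lemma 6, $M_k$ is positive and strictly decreasing, and $\tau_k\downarrow\tau_*$.

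**Lemma 7.** For each fixed $k$, we have $Z^k\approx B+W^k$, where $W^k$ has independent $N(0,\tau_k)$ entries and is independent of $(\Sigma,B)$. Also, in probability, $\hat\tau_k\to\tau_k$ and $\|B-\hat B^k\|_F^2/(dT)\to M_k$.

*Proof.* The matrices $(M_{\max(j,k)})$ and $(\sigma^2+M_{\max(j,k)})$ are positive definite. Let $P$ and $Q$ be their lower triangular Cholesky factors.

*Exposing the designs.* We suppress the task index. Apply Gram–Schmidt to the errors $e^k=\beta-\hat\beta^k$ to get $u_0,u_1,\dots$, and to the residuals $r^k$ to get $u'_0,u'_1,\dots$. Complete these vectors arbitrarily in degenerate cases.

Condition on $\Sigma$, $B$ and the label noise. Reveal $Xu_0,X^\top u_0',Xu_1,\dots$, for all tasks simultaneously. Each query is determined by the earlier answers. Gaussian conditioning therefore gives
$$\begin{aligned}\sqrt d\,Xu_k&=g_k+\sum_{i<k}u_i'\big(\langle g_i',u_k\rangle-\langle g_k,u_i'\rangle\big),\\ \sqrt d\,X^\top u_k'&=g_k'+\sum_{i\le k}u_i\big(\langle g_i,u_k'\rangle-\langle g_k',u_i\rangle\big).\end{aligned}\tag{D.1}$$
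Each $g_k$ and $g_k'$ is standard Gaussian and independent of the past, independently across tasks. Its inner product with an earlier unit vector is standard normal. Such terms are negligible at the scale $\sqrt d$.

*Ideal iterates.* Let $W^k$ have columns $\alpha^{-1/2}\sum_{j\le k}Q_{kj}g_j'$. Corresponding entries of $W^j$ and $W^k$ have covariance $\tau_{\max(j,k)}$. So $B+W^k$ is sufficient for $B$ among $B+W^0,\dots,B+W^k$.

Put $E^0=B$ and $E^{k+1}=B-\mathbb E[B\mid B+W^k]$. We claim that for each column $t$, for $j\le k$ and $i<k$,
$$\frac{\langle E_t^j,E_t^k\rangle}d\to M_k,\qquad\frac{\langle g_{i,t}',E_t^k\rangle}d\to-\frac{Q_{k-1,i}M_k}{\sqrt\alpha\,\tau_{k-1}}\quad\text{in }L^1.\tag{D.2}$$
The first mean follows from sufficiency and Lemma 6. For the second, regress $g_i'$ on $W^{k-1}$ and use $\mathbb E\langle W^{k-1},E^k\rangle=-\mathbb E\|E^k\|_F^2$. Averages over columns concentrate, by the Lipschitz approximation in Lemma 5 and Gaussian concentration within each block.

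To pass to a single column, let $\Omega$ be the $T\times T$ matrix of normalized inner products in question. Its law is invariant under orthogonal conjugation. Each block of rows of the matrices involved has operator norm $O(\sqrt m)$ in every $L^p$. There are $O(d/m)$ blocks, so $\mathbb E\|\Omega\|^2=O(1)$. Hence $\mathbb E(\Omega_{tt}-\operatorname{tr}\Omega/T)^2=O(1/T)$, which proves (D.2).

*Induction.* Suppose that $e^j\approx E^j$ for $j\le k$, and that $r^j\approx\varepsilon+\sum_{i\le j}P_{ji}g_i$ for $j<k$. If $k\ge1$, suppose also that $\vartheta_k\to M_k/(\alpha\tau_{k-1})$. This holds for $k=0$.

Multiplication by the designs preserves $\approx$, because $\max_t\|X_t\|$ is bounded in probability. The normalized squared norms of the ideal vectors are uniformly integrable, so a vanishing fraction of exceptional columns can be ignored.

By (D.2), the law of large numbers and continuity of the Cholesky factor,
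$$e^k\approx\sqrt d\sum_jP_{kj}u_j,\qquad r^{k-1}\approx\sqrt n\sum_iQ_{k-1,i}u_i'.$$
Equations (D.1) and (D.2) now give
$$Xe^k\approx\sum_jP_{kj}g_j+\sum_{i<k}u_i'\frac{\langle g_i',e^k\rangle}{\sqrt d}\approx\sum_jP_{kj}g_j-\vartheta_kr^{k-1}.$$
Thus $r^k\approx\varepsilon+\sum_jP_{kj}g_j$. It follows that $\hat\tau_k\to\tau_k$ and $r^k\approx\sqrt n\sum_jQ_{kj}u_j'$. The second line of (D.1) gives
$$\alpha^{-1}X^\top r^k\approx\alpha^{-1/2}\sum_jQ_{kj}g_j'+\sum_{i\le k}u_i\frac{\langle g_i,r^k\rangle}{\alpha\sqrt d}.$$
Since $\langle g_i,r^k\rangle/n\to P_{ki}$, the last sum is $\approx e^k$. Hence $Z^k\approx B+W^k$.

Lemma 5 then yields $e^{k+1}\approx E^{k+1}$ and $\operatorname{spec}\hat\Sigma\to\nu_{\tau_k}$. Therefore $\vartheta_{k+1}\to M_{k+1}/(\alpha\tau_k)$, which closes the induction. ∎

**Lemma 8.** For every small hint $V$,
$$\mathbb E\|B-\mathbb E[B\mid D,V]\|_F^2/(dT)\to\mathcal M(\tau_*).$$

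*Proof.* Let $\tau(\alpha)$ solve (4.2) with $\alpha$ in place of $\alpha_1$, and put $M(\alpha)=\mathcal M(\tau(\alpha))$. By Lemma 6, $1/\tau(\alpha)$ is Lipschitz, so $M(\alpha)=\alpha\tau(\alpha)-\sigma^2$ is locally Lipschitz.

Let $\mathcal E_n$ be the per-entry Bayes error given $V$ and $n$ samples per task. It is nonincreasing in $n$. Apply Lemma 7 with the estimate projected onto the Frobenius ball of radius $\sqrt{2LdT}$. This shows
$$\limsup_d\mathcal E_{\lfloor\alpha d\rfloor}\le M(\alpha)\quad\text{for all }\alpha>0.\tag{D.3}$$

Let $I_n$ be the mutual information between $B$ and these samples, given $V$. The Gaussian entropy bound and Jensen's inequality give
$$I_{n+1}-I_n\le\tfrac T2\log(1+\mathcal E_n/\sigma^2).$$

For a lower bound, fix a large integer $A$ and take $n=Ad$. With probability tending to one, $X_t^\top X_t\succeq(\sqrt A-2)^2I$ for every $t$. On this event the data can simulate the sample model with $\tau'=\sigma^2/(\sqrt A-2)^2$. Conditioning on $V$ removes at most $O(d)=o(dT)$ nats. By I-MMSE and Lemma 6,
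$$\liminf_d\int_0^A\log\Big(1+\frac{\mathcal E_{\lfloor\alpha d\rfloor}}{\sigma^2}\Big)d\alpha\ \ge\ \int_{\tau'}^\infty\frac{\mathcal M(\tau)}{\tau^2}d\tau.\tag{D.4}$$

On the other hand,
$$\int_0^A\log\Big(1+\frac{M(\alpha)}{\sigma^2}\Big)d\alpha=\int_{\tau(A)}^\infty\frac{\mathcal M(\tau)}{\tau^2}d\tau+A\Big[\log\Big(1+\frac{M(A)}{\sigma^2}\Big)-\frac{M(A)}{\sigma^2+M(A)}\Big].\tag{D.5}$$
To check this for real $A$, note that both sides vanish as $A\to0$, and differentiate using $\sigma^2+M(A)=A\tau(A)$.

Since $\mathcal M(\tau)\le\tau$, we have $\sigma^2/A\le\tau(A)\le\sigma^2/(A-1)$. The last term of (D.5) is therefore $O(1/A)$. The integrals on the right of (D.4) and (D.5) differ by at most $|\log(\tau'/\tau(A))|$, which tends to zero as $A\to\infty$.

Suppose $\mathcal E_{n_1}\le M(\alpha_1)-\eta$ along a subsequence. By monotonicity of $\mathcal E_n$ and continuity of $M$, a fixed deficit persists on a fixed interval to the right of $\alpha_1$. By (D.3) it cannot be compensated elsewhere. This contradicts (D.4) and (D.5) for large $A$. The matching upper bound follows from (D.3) and monotonicity. ∎

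**Proof of Theorem 3 for long tasks.** Let $\hat\Sigma^k$ be the estimate in round $k$. Lemmas 5 and 7 and (C.1) give $\operatorname{spec}\hat\Sigma^k\to\nu_{\tau_k}$ and
$$d^{-1}\operatorname{tr}[(\Sigma-\hat\Sigma^k)\varphi(\hat\Sigma^k)]\to0$$
for continuous $\varphi$. By compactness, this is uniform over the functions $\varphi_W$ of Lemma 1.

Draw an auxiliary task $(X,y)$ with $n=n_1$ samples. By Lemma 1, the risk of $\mathrm{Ridge}(\hat\Sigma^k,d)$ on it tends to $\mathcal R_1(\nu_{\tau_k})$, computed with $\alpha_1$ in place of $\alpha_2$. As $k\to\infty$, this tends to $\sigma^2+\mathcal M(\tau_*)$, because $\xi=\tau_*$ then solves (3.1).

Now apply Lemma 8 to all $T+1$ tasks. By exchangeability, the Bayes risk on the auxiliary task has the same limit, even with a small hint $V$. So this ridge learner is asymptotically optimal.

Put $\Sigma_V=\mathbb E[\Sigma\mid D,V]$ and $\Delta=\hat\Sigma^k-\Sigma_V$. Define
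$$K_V=X\Sigma_VX^\top+\sigma^2I,\qquad A_V=\Sigma_VX^\top K_V^{-1},$$
and define $\hat K,\hat A$ in the same way from $\hat\Sigma^k$. Given $(D,V,X)$, the estimate $A_Vy$ is the best linear one. The risk of $\hat Ay$ exceeds its risk by
$$d^{-1}\mathbb E\operatorname{tr}[(\hat A-A_V)K_V(\hat A-A_V)^\top]\ge\sigma^2\,\mathbb E\|\hat A-A_V\|_F^2/d.$$
This quantity must therefore vanish as $d\to\infty$ and then $k\to\infty$.

We have the identity
$$X(\hat A-A_V)=\sigma^2K_V^{-1}X\Delta X^\top\hat K^{-1}.$$
The norm $\|X\|$ is bounded outside an event of exponentially small probability. So $\mathbb E\|X\Delta X^\top\|_F^2/d$ vanishes in the same limit. Since $X$ is independent of $\Delta$,
$$\mathbb E\|X\Delta X^\top\|_F^2\ge\frac{n(n-1)}{d^2}\,\mathbb E\|\Delta\|_F^2.$$
Hence $\lim_k\limsup_d\mathbb E|\hat\Sigma^k-\Sigma_V|^2=0$ for every small hint, including the empty one. All three claims follow. ∎

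**Proof of Theorem 3 for short tasks.** By Lemma 5(a),
$$\operatorname{mmse}(Y_a)\to\sum_jq_j\int s^2d\mu_j-\int s^2d\nu_*.$$
This limit is continuous in $a$ by Lemma 4. So every $a$ is regular, and Theorem 2 applies.

We have $\hat\omega-\omega=O_P(N^{-1/2})$ and $\|\sum_tX_t^\top X_t\|=O_P(N/d)$. Using $\hat\omega$ thus changes $\hat M$ in operator norm by
$$O_P\big(d/(n_1\sqrt N)\big)=O_P\big((mn_1)^{-1/2}\big).$$
Lemma 5 now gives $\hat\Sigma\approx\mathbb E[\Sigma\mid Y_a]\approx\bar\Sigma$, with limiting spectrum $\nu_*$. These matrices are bounded, so the convergence also holds in mean square. ∎

## Appendix E. Proofs of the corollaries

In the additive model, the imaginary and real parts of (C.2) on $\{f>0\}$ give
$$\theta\int\frac{d\mu(s)}{|w-s|^2}=1,\qquad\delta(\lambda)=\theta\int\frac{s\,d\mu(s)}{|w-s|^2}.\tag{E.1}$$
So $\delta(\lambda)$ is the mean of a law with positive density with respect to the block's spectrum. The same holds $F$-almost everywhere in the sample model, including at $\lambda=0$, by [16, Theorem 1.3].

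**Proof of Corollary 1.** By this observation, $\nu_*$ has no atom at zero. The right side of (3.1) is then strictly decreasing in $\kappa$ for each $\xi$. Hence so is the solution. ∎

**Proof of Corollary 2.** The minimax risk is at least $\mathcal R_1(\mu)-o(1)$, the optimal risk for known $\Sigma$. It is at most $\mathcal R_1(\mu_{\rm flat})+o(1)$, by ridge regression weighted with the prior mean of $\Sigma$. It is nonincreasing in $T$. Pass to a subsequence on which $n_1/d$ converges. By Theorem 4, it suffices to find the limits of $\nu_*$ as $a$ or $\gamma$ tends to $\infty$ or to $0$.

By (C.1), $\delta$ is asymptotically the best function of the observed matrix for estimating $\Sigma$. So its squared error is at most that of $Y_a$, which is $O(1/a)$, or that of $S-\tau_*I$, which is $O(1/\gamma)$ because $\tau_*\le(\sigma^2+\rho)/\alpha_1$. Thus $\nu_*\to\mu$ as $a$ or $\gamma$ tends to infinity.

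As $\gamma\to0$, the law $\nu(\mu_j,p_j/\gamma,\tau_*)$ has an atom of mass at least $1-\gamma/p_j$. It is supported in $[0,L]$ and has the same mean as $\mu_j$. So it converges to the point mass at that mean.

As $a\to0$, we have $\theta\to\infty$. The support of $F$ has length $O(\sqrt\theta)$, and $\operatorname{Im}w=\pi\theta f$. Hence $F\{\operatorname{Im}w\le C\}=O(C/\sqrt\theta)$ for every $C$. The weights in (E.1) therefore become uniform, and $\delta(\lambda)$ tends to the mean of $\mu_j$ in $F$-probability.

In both cases $\nu_*\to\mu_{\rm flat}$. ∎
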